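# Curvature of the expected return in Lipschitz Markov Decision Processes without exploration noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Safe step sizes for policy gradient rest on a second derivative of the expected return. So far this derivative has come either from exploration noise, with constants that diverge as the noise vanishes, or from smoothness of the model. We ask whether, in a contractive Lipschitz Markov Decision Process, the randomness of the state can supply it. The answer depends on the number $n$ of state variables. For bounded state densities that vary uniformly continuously with the action, we prove that the gradient of a linear policy has Sobolev smoothness of every order below $n^2/(2n+2)$. The bound is uniform in the noise level and covers deterministic policies, and the exponent is sharp. For $n\ge3$, a quadratic performance-improvement bound therefore holds at almost every policy without exploration. For $n\le2$ it can fail at almost every policy.

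**Keywords** Reinforcement learning · Lipschitz MDP · Deterministic policy gradient · Sobolev regularity · Averaging lemma

## 1 Introduction

A policy-gradient update is guaranteed to improve performance when its step size is small compared with the inverse curvature of the expected return $J$. Pirotta et al. (2015) bounded this curvature in Markov Decision Processes (MDPs) with Lipschitz rewards and transitions that are Lipschitz in the Kantorovich metric. Their bound on the first derivative of $J$ also applies to deterministic policies. Their bound on the second goes through the score function, so it deteriorates as the standard deviation $\sigma$ of the policy decreases.

Later work has followed two routes. Papini et al. (2022) and Yuan et al. (2022) obtain smoothness from the noise alone, with constants of order $\sigma^{-2}$ for Gaussian policies. Analyses of deterministic policies assume a differentiable model to obtain a gradient (Silver et al. 2014), and a model with Lipschitz derivatives to bound the curvature (Montenegro et al. 2024). The latter authors note that the Kantorovich assumption has no matching smoothness condition. Process noise is known to make the value function differentiable in the state when the reward is differentiable (Harder and Peitz 2024). For expanding dynamics, $J$ may not be differentiable at all (Wang et al. 2023).

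Can the return of a deterministic linear policy be smoother than the Lipschitz model that defines it? One-step problems suggest so. The return of a scalar affine policy is then an integral over a hyperplane of $\mathbb R^{n+1}$, that is, a Radon transform, which gains $n/2$ derivatives in $L^2$ (Natterer 1986). One would guess that $J$ has $1+n/2$ derivatives and that two state variables suffice for a second derivative.

For Lipschitz MDPs this guess is wrong. We show that the critical order is

$$r_n=1+\frac{p_n}{2},\qquad\text{where}\quad p_n=\frac{n^2}{n+1}.$$

The table gives the consequences, as root mean squares over the policy parameters. For $n\le2$ the exponents hold up to an arbitrarily small loss.

| State variables | $r_n$ | Curvature at noise level $\sigma$ | Change in $J$ when the noise is removed |
|---|---|---|---|
| 1 | $5/4$ | $O(\sigma^{-3/4})$ | $O(\sigma^{5/4})$ |
| 2 | $5/3$ | $O(\sigma^{-1/3})$ | $O(\sigma^{5/3})$ |
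| $\ge3$ | $\ge17/8$ | $O(1)$ | $O(\sigma^2)$ |

The known bounds for the last column concern the worst parameter and are of order $\sigma$ (Montenegro et al. 2024; Na and Lee 2026).

After stating the assumptions (Sect. 2), we show that the gain from averaging survives the infinite-horizon recursion for the state distribution (Sect. 3). We then measure how much of it the Kantorovich metric loses (Sect. 4) and derive safe updates (Sect. 5). Explicit MDPs show that $r_n$ and the curvature exponents cannot be improved (Sect. 6).

## 2 Preliminaries

### 2.1 Markov Decision Process

The state space is $\mathcal S=[0,1]^n$ and the action space is $\mathbb R^m$. The MDP has transition density $\mathcal P(s'|s,a)$, bounded reward $\mathcal R$, discount factor $\gamma<1$ and initial density $\mu$. A policy $\pi$ has value functions $V^\pi$ and $Q^\pi$, expected return $J^\pi=\int V^\pi\mu$, and normalized discounted state density $\delta^\pi$. We use the performance-difference identity (Kakade and Langford 2002):

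$$(1-\gamma)(J^{\hat\pi}-J^\pi)=\int_{\mathcal S}\delta^{\hat\pi}(s)\Big(\mathbb E_{a\sim\hat\pi(\cdot|s)}Q^\pi(s,a)-V^\pi(s)\Big)\,ds.\tag{1}$$

### 2.2 Lipschitz MDP

The Kantorovich distance $\mathcal K$ between two distributions is the largest difference between the expectations that they assign to a 1-Lipschitz function.

**Assumption 1** (Lipschitz MDP) For all $s,\hat s,a,\hat a$,

$$\mathcal K\big(\mathcal P(\cdot|s,a),\mathcal P(\cdot|\hat s,\hat a)\big)\le L_{\mathcal P}(|s-\hat s|+|a-\hat a|),$$
$$|\mathcal R(s,a)-\mathcal R(\hat s,\hat a)|\le L_{\mathcal R}(|s-\hat s|+|a-\hat a|).$$

If the state is frozen at one point, $J$ can be any bounded Lipschitz function of the action. Some randomness of the state is therefore needed.

**Assumption 2** (Diffuse states) The densities $\mu$ and $\mathcal P$ are bounded by $M$, and

$$\omega(\eta):=\sup_{s,\ |a-\hat a|\le\eta}\|\mathcal P(\cdot|s,a)-\mathcal P(\cdot|s,\hat a)\|_{L^2(\mathcal S)}\to0\quad\text{as }\eta\to0.$$

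For bounded densities, the last condition is uniform continuity in total variation, with no rate required. It holds, for example, for Lipschitz dynamics plus independent noise with any bounded density.

### 2.3 Policy space

We consider the policies $\mathcal N(\theta\phi(s),\sigma^2I)$ with $0\le\sigma\le1$, where $\sigma=0$ is the deterministic case. The matrix $\theta$ has $m$ rows and is regarded as a point of $\mathbb R^d$. We write $J_\sigma(\theta)$ and $\delta_\sigma^\theta$ for the return and the state density, and $L_{\pi^\theta}$ for the Lipschitz constant of $s\mapsto\theta\phi(s)$.

**Assumption 3** (Contractive linear policies) The feature map $\phi$ is Lipschitz, and its first components are $1,s_1,\dots,s_n$. The parameter set $\Theta$ is an open ball with $\sup_\Theta\gamma L_{\mathcal P}(1+L_{\pi^\theta})<1$.

This is the contraction condition of Pirotta et al. (2015). We call the policies *scalar affine* if $m=1$ and $\phi(s)=(1,s)$, so that $d=n+1$.

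Let $\mathcal P_\sigma$ and $\mathcal R_\sigma$ be the convolutions of $\mathcal P$ and $\mathcal R$ with $\mathcal N(0,\sigma^2I)$ in the action. A Gaussian policy is equivalent to its mean policy in this smoothed MDP (cf. Shani et al. 2019), which satisfies Assumptions 1 and 2 with the same bounds. Its value functions are denoted by $V^\theta_\sigma$ and $Q^\theta_\sigma$.

**Lemma 1** (Rachelson and Lagoudakis 2010) *For $\theta\in\Theta$, the function $Q_\sigma^\theta$ is Lipschitz with constant $L_Q=L_{\mathcal R}/(1-\gamma L_{\mathcal P}(1+L_{\pi^\theta}))$, and $V_\sigma^\theta$ is Lipschitz with constant $L_Q(1+L_{\pi^\theta})$.*

Assumptions 1–3 are in force unless stated otherwise. Constants $C,c>0$ may depend on the quantities in these assumptions, the reward bound, the dimensions and the exponents, **but never on $\sigma$**. By (1) and Lemma 1, on $\Theta$,

$$|J_\sigma(\hat\theta)-J_\sigma(\theta)|\le C|\hat\theta-\theta|,\qquad|J_\sigma(\theta)-J_0(\theta)|\le C\sigma.\tag{2}$$

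### 2.4 Function spaces

For a function $w$ on $\mathbb R^d$ with values in a separable Hilbert space, let

$$\|w\|_t^2=\int\langle\xi\rangle^{2t}\|\hat w(\xi)\|^2\,d\xi,\qquad\langle\xi\rangle=(1+|\xi|^2)^{1/2},$$

normalized so that $\|w\|_0$ is the $L^2$ norm. This is the norm of $H^t$, and $H^t(\Theta)$ is the space of restrictions to $\Theta$. Put $\Delta_uf=f(\cdot+u)-f$. For $0<r<r'<k$ with $k$ an integer, the characterization of Besov spaces on domains by differences (DeVore and Sharpley 1993) gives

$$\|f\|_{H^r(\Theta)}\le C\Big(\|f\|_{L^2(\Theta)}+\sup_{0<|u|\le1}|u|^{-r'}\|\Delta_u^kf\|_{L^2(\Theta)}\Big).\tag{3}$$

We write $f=\sum_\lambda f^{[\lambda]}$, with $\lambda=1,2,4,\dots$, for a smooth Littlewood–Paley decomposition. For $\lambda\ge2$, the frequencies of $f^{[\lambda]}$ have length between $\lambda/2$ and $2\lambda$. Functions of $(s,a)$ are decomposed in $a$ only. If $f$ is bounded and $\beta$-Hölder with $0<\beta\le1$, then $\|\nabla^jf^{[\lambda]}\|_\infty\le C\lambda^{j-\beta}$ for each $j\ge0$.

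## 3 Sobolev regularity of the state distribution

In this section we show that $\delta^\theta_\sigma$ has almost $n/2$ derivatives in $\theta$, although $\mathcal P$ may have none. For a bounded measurable Hilbert-valued function $F(s,a)$ and a weight $w:\mathbb R^d\to L^2(\mathcal S)$, define

$$T_Fw(\theta)=\int_{\mathcal S}w(\theta,s)\,F(s,\theta\phi(s))\,ds.$$

The next lemma adapts the velocity-averaging argument of Golse et al. (1988). It allows the weight to depend on $\theta$, as the state distribution does.

**Lemma 2**

*(i) If $t\ge0$ and $t\ne n/2$, then $\|T_Fw\|_{\min(t,n/2)}\le C\|F\|_\infty\|w\|_t$.*

*(ii) If $0\le t<n/2$, then $\|T_{F^{[\lambda]}}w\|_0\le C\lambda^{-t}\|F^{[\lambda]}\|_\infty\|w\|_t$.*

*Proof* Let $\Pi_s$ be the orthogonal projection of $\mathbb R^d$ onto $\{u:u\phi(s)=0\}$. It removes from each row its component along $\phi(s)$. We claim that

$$\big|\{s:|\Pi_s\xi|\le x\}\big|\le C(x/|\xi|)^n.$$

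Let $\zeta$ be the longest row of $\xi$. We may assume $x\le|\zeta|/2$. If $s$ is in the set, then $|\zeta-y\phi(s)|\le x$ for some scalar $y$, and necessarily $|y|\ge|\zeta|/(2\|\phi\|_\infty)$. For a second such pair $(\hat s,\hat y)$, the first $n+1$ coordinates give $|y-\hat y|\le2x$ and $|ys-\hat y\hat s|\le2x$. Hence $|y|\,|s-\hat s|\le2(1+\sqrt n)x$. The set thus has diameter at most $Cx/|\xi|$, which proves the claim.

Summing over dyadic values of $x$ between $1$ and $2\langle\xi\rangle$, we obtain

$$\int_{\mathcal S}\langle\Pi_s\xi\rangle^{-2t}\,ds\le C\langle\xi\rangle^{-\min(2t,n)}.$$

Put $v(\theta,s)=w(\theta,s)F(s,\theta\phi(s))$. By the Cauchy–Schwarz inequality in $s$,

$$\langle\xi\rangle^{\min(2t,n)}\|\widehat{T_Fw}(\xi)\|^2\le C\int_{\mathcal S}\langle\Pi_s\xi\rangle^{2t}\|\hat v(\xi,s)\|^2\,ds.$$

For fixed $s$, the factor $F(s,\theta\phi(s))$ is constant along the range of $\Pi_s$. It therefore commutes with the Fourier multiplier $\langle\Pi_s\xi\rangle^t$, and Plancherel's theorem gives

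$$\int\langle\Pi_s\xi\rangle^{2t}\|\hat v(\xi,s)\|^2\,d\xi\le\|F\|_\infty^2\|w(\cdot,s)\|_t^2.$$

The last two inequalities prove (i).

For (ii), the case $\lambda=1$ follows from (i). For $\lambda\ge2$, split $w=w_-+w_+$ into its frequencies below and above $\lambda/4$. We have $\|w_+\|_0\le C\lambda^{-t}\|w\|_t$, so this part is covered by (i) with exponent $0$.

The frequencies of $\theta\mapsto F^{[\lambda]}(s,\theta\phi(s))$ have the form $\tau\phi(s)^{\mathrm T}$ with $|\tau|\ge\lambda/2$, and $|\phi(s)|\ge1$. So $T_{F^{[\lambda]}}w_-$ has no frequency below $\lambda/4$. Its $L^2$ norm is then at most $C\lambda^{-t}$ times its $H^t$ norm, and (i) applies. □

We regard $\mathcal P_\sigma$ as a function of $(s,a)$ with values in $L^2(\mathcal S)$. For each $\theta$, the operator $T_{\mathcal P_\sigma}$ then acts as the Markov operator $P_\theta$ on densities. Since $P_\theta$ has norm at most $1$ on $L^1$ and at most $M$ from $L^1$ to $L^2$,

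$$\|(I-\gamma P_\theta)^{-1}\|_{L^2\to L^2}\le M/(1-\gamma).\tag{4}$$

Lemma 2 cannot simply be iterated over time, because its constant may exceed $1/\gamma$. We use the continuity in Assumption 2 instead.

**Lemma 3** *Let $0<t<n/2$ be a non-integer. Every smooth, compactly supported $w:\mathbb R^d\to L^2(\mathcal S)$ satisfies $\|w\|_t\le C\|w-\gamma T_{\mathcal P_\sigma}w\|_t$.*

*Proof* Let $\mathcal P^0$ be the convolution of $\mathcal P_\sigma$ in the action with a smooth probability density supported in $\{|a|\le\eta\}$. Put $\mathcal P^1=\mathcal P_\sigma-\mathcal P^0$, so that $\|\mathcal P^1\|_\infty\le\omega(\eta)$.

The kernel $\mathcal P^0$ is a transition density bounded by $M$. Hence its resolvent $G(\theta)=(I-\gamma P^0_\theta)^{-1}$ satisfies (4). Each derivative of $G$ is bounded in terms of $\eta$, uniformly in $\sigma$. These facts imply (see "Proof of inequality (5)" in the Appendices)

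$$\|Gf\|_t\le C_1\|f\|_t+C_\eta\|f\|_0,\qquad C_1\text{ independent of }\eta.\tag{5}$$

Let $v=w-\gamma T_{\mathcal P_\sigma}w$. Then $w=G(v+\gamma T_{\mathcal P^1}w)$, and (4) gives $\|w\|_0\le C\|v\|_0$. By (5) and Lemma 2(i),

$$\|w\|_t\le C_1\|v\|_t+C_1C\omega(\eta)\|w\|_t+C'_\eta\|v\|_0.$$

Choose $\eta$ so that $C_1C\omega(\eta)\le1/2$, and absorb the middle term. □

**Theorem 1** *For every $\chi\in C_c^\infty(\mathbb R^d)$ and $0\le t<n/2$, the function $w(\theta)=\chi(\theta)\delta_\sigma^\theta$ satisfies $\|w\|_t\le C_\chi$, uniformly in $0<\sigma\le1$.*

*Proof* For $\sigma>0$ the map $\theta\mapsto P_\theta$ is smooth in operator norm, so $w$ is smooth. It solves $w-\gamma T_{\mathcal P_\sigma}w=(1-\gamma)\chi\mu$. Apply Lemma 3, increasing $t$ slightly if it is an integer. □

## 4 Sobolev regularity of the expected return

Lemma 2 requires a Hilbert norm, whereas the Kantorovich distance is of $L^1$ type. The conversion costs a Hölder exponent

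$$\beta=\frac{n+2}{2n+2}<1,\qquad\text{and}\qquad\frac n2+\beta=r_n.$$

For the quadratic Wasserstein distance, the following interpolation inequality holds with exponent one (Loeper 2006).

**Lemma 4** *Probability densities $f,\tilde f\le M$ on $\mathcal S$ satisfy $\|f-\tilde f\|_{H^{-1}(\mathbb R^n)}\le C\,\mathcal K(f,\tilde f)^\beta$.*

*Proof* Let $g=f-\tilde f$, extended by zero, and let $D=\mathcal K(f,\tilde f)$. The convolution kernel that defines $g^{[\lambda]}$ has bounded $L^1$ norm and Lipschitz constant $C\lambda^{n+1}$. Hence $\|g^{[\lambda]}\|_{L^\infty}\le C\min(1,\lambda^{n+1}D)$.

The same kernel maps functions bounded by one to $C\lambda$-Lipschitz functions. By duality, $\|g^{[\lambda]}\|_{L^1}\le C\lambda D$. Therefore

$$\|g\|_{H^{-1}}^2\le C\sum_\lambda\lambda^{-2}\|g^{[\lambda]}\|_{L^1}\|g^{[\lambda]}\|_{L^\infty}\le CD\sum_\lambda\min(\lambda^{-1},\lambda^nD)\le CD^{1+\frac1{n+1}}.\quad□$$

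It follows that the function

$$Z_\sigma(s,a)=\big(\mathcal R_\sigma(s,a),\mathcal P_\sigma(\cdot|s,a)\big)\in\mathbb R\oplus H^{-1}(\mathbb R^n)$$

is bounded and $\beta$-Hölder in $a$, uniformly in $s$ and $\sigma$. For $\theta\in\Theta$, Lemma 1 lets us extend $V^\theta_\sigma$ to a compactly supported Lipschitz function with $H^1(\mathbb R^n)$ norm at most $C$. The linear functional $\ell_\sigma^\theta(x,g)=x+\gamma\langle g,V^\theta_\sigma\rangle$ thus satisfies

$$Q_\sigma^\theta(s,a)=\ell_\sigma^\theta(Z_\sigma(s,a)),\qquad\|\ell_\sigma^\theta\|\le C.\tag{6}$$

We can now prove the main result. The value function need not be smooth in $\theta$, so the proof never takes a difference of $\ell^\theta_\sigma$.

**Theorem 2** *For every $0<r<r_n$ and all $0\le\sigma\le1$,*

$$\|J_\sigma\|_{H^r(\Theta)}\le C\qquad\text{and}\qquad\|J_\sigma-J_0\|_{L^2(\Theta)}\le C\sigma^{\min(r,2)}.$$

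*Proof* By (2) and weak compactness, it suffices to treat $\sigma>0$. Choose $0<t<n/2$ with $t+\beta>r$, and an integer $k>t+\beta$. Let $w=\chi\delta_\sigma$, where $\chi=1$ within distance $k$ of $\Theta$. By Theorem 1, $\|w\|_t\le C$.

Fix $\theta\in\Theta$ and $|u|\le1$. By (1), for $i=0,\dots,k$,

$$(1-\gamma)\big(J_\sigma(\theta+iu)-J_\sigma(\theta)\big)=\int_{\mathcal S}x_i(s)\,y_i(s)\,ds,$$

where

$$x_i(s)=w(\theta+iu,s),\qquad y_i(s)=Q_\sigma^\theta\big(s,(\theta+iu)\phi(s)\big)-Q_\sigma^\theta\big(s,\theta\phi(s)\big).$$

Take the $k$-th difference in $i$, using the product rule

$$\Delta^k(xy)_0=\sum_{j=0}^k\binom kj(\Delta^{k-j}x)_j\,(\Delta^jy)_0.$$

The term $j=0$ vanishes because $y_0=0$. By (6),

$$(1-\gamma)\Delta_u^kJ_\sigma(\theta)=\sum_{j=1}^k\binom kj\,\ell_\sigma^\theta\big(T_{F_j}w_j(\theta)\big),\tag{7}$$

where $w_j=(\Delta_u^{k-j}w)(\cdot+ju)$ and $F_j(s,\cdot)=\Delta^j_{u\phi(s)}Z_\sigma(s,\cdot)$.

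Put $t_j=\max(0,t-k+j)$. Since $0\le t-t_j\le k-j$, we have $|e^{\mathrm iu\cdot\xi}-1|^{k-j}\le C(|u|\langle\xi\rangle)^{t-t_j}$. Together with the Hölder continuity of $Z_\sigma$, this gives

$$\|w_j\|_{t_j}\le C|u|^{t-t_j},\qquad\|F_j^{[\lambda]}\|_\infty\le C\lambda^{-\beta}\min(1,\lambda|u|)^j.$$

Moreover, $0<\beta+t_j<j$. If $t_j=0$, this follows from $\beta<1$, and otherwise from $t+\beta<k$. Lemma 2(ii) now yields

$$\|T_{F_j}w_j\|_0\le C|u|^{t-t_j}\sum_\lambda\lambda^{-\beta-t_j}\min(1,\lambda|u|)^j\le C|u|^{t+\beta}.$$

By (6) and (7), $\|\Delta^k_uJ_\sigma\|_{L^2(\Theta)}\le C|u|^{t+\beta}$. The first claim follows from (3).

For the second claim, (1) gives $(1-\gamma)(J_\sigma-J_0)(\theta)=\ell_0^\theta(T_{Z_\sigma-Z_0}w(\theta))$. Since the noise has mean zero, Taylor's formula gives

$$\|(Z_\sigma-Z_0)^{[\lambda]}\|_\infty\le C\lambda^{-\beta}\min(1,\lambda^2\sigma^2)\le C\lambda^{-\beta}(\lambda\sigma)^{\min(r,2)}.$$

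Apply Lemma 2(ii) and sum over $\lambda$, using $t+\beta>r$. □

The inequality $r_n>2$ holds exactly when $n\ge3$. Combining Theorem 2 with (2) gives the following bounds (see "Proof of Corollary 1" in the Appendices). The Hessian is understood in the weak sense.

**Corollary 1**

*(i) If $n\ge3$ and $1\le p<p_n$, then $\|\nabla^2J_\sigma\|_{L^p(\Theta)}\le C$ for all $0\le\sigma\le1$.*

*(ii) If $n\le2$ and $r<r_n$, then $\|\nabla^2J_\sigma\|_{L^2(\Theta)}\le C\sigma^{r-2}$ for all $0<\sigma\le1$.*

*(iii) For every $n$, the points of $\Theta$ at which $J_0$ is not differentiable form a set of Hausdorff dimension at most $d-p_n$.*

A general Lipschitz function can be non-differentiable on a set of full dimension. For scalar affine policies, the bound in (iii) is $2-1/(n+1)$, which stays below two however many parameters there are.

## 5 Updating policy parameters

Pirotta et al. (2015, Lemma 8) choose the step size by maximizing a quadratic lower bound whose coefficients depend on the current policy. We recover a bound of this form without a score function. The passage from Sobolev to pointwise estimates follows Calderón and Zygmund (1961).

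**Theorem 3** *Let $n\ge3$, $1\le p<p_n$ and $0\le\sigma\le1$.*

*(i) For scalar affine policies, there is a function $\Lambda_\sigma$ with $\|\Lambda_\sigma\|_{L^p(\Theta)}\le C$ such that, for almost every $\theta\in\Theta$ and every $\hat\theta\in\Theta$,*

$$\big|J_\sigma(\hat\theta)-J_\sigma(\theta)-\nabla J_\sigma(\theta)\cdot(\hat\theta-\theta)\big|\le\tfrac12\Lambda_\sigma(\theta)|\hat\theta-\theta|^2.\tag{8}$$

*Moreover, $J_\sigma$ has a second-order Taylor expansion almost everywhere.*

*(ii) For general $m$ and $\phi$, there are functions $\Lambda^1_\sigma,\dots,\Lambda^d_\sigma$ with $L^p(\Theta)$ norms at most $C$ such that, for almost every $\theta$, inequality (8) holds with $\Lambda^i_\sigma$ whenever $\hat\theta\in\Theta$ differs from $\theta$ only in coordinate $i$.*

*Proof* Since $p_n>(n+1)/2$, we may assume $p>(n+1)/2$. By Corollary 1 and the extension theorem of Stein (1970, Chap. VI), $J_\sigma$ extends to a Lipschitz function $f$ with $\|f\|_{W^{2,p}(\mathbb R^d)}\le C$.

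For (i), fix $d/2<q<p$, and let $\Gamma^q$ be the Hardy–Littlewood maximal function of $|\nabla^2f|^q$. Then $\|\Gamma\|_{L^p}\le C$. Let $A_\rho$ be the affine function with the same mean and mean gradient as $f$ on the ball $B(\theta,\rho)$. The Poincaré inequality, applied twice, and the embedding $W^{2,q}\subset L^\infty$ give

$$\sup_{B(\theta,\rho)}|f-A_\rho|\le C\rho^2\Big(\rho^{-d}\int_{B(\theta,\rho)}|\nabla^2f|^q\Big)^{1/q}\le C\rho^2\Gamma(\theta).$$

Hence $|\nabla A_\rho-\nabla A_{\rho/2}|\le C\rho\Gamma(\theta)$. At a Lebesgue point of $\nabla f$, telescoping yields $|\nabla A_\rho-\nabla f(\theta)|\le C\rho\Gamma(\theta)$. Taking $\rho=|\hat\theta-\theta|$ proves (8) with $\Lambda_\sigma=C\Gamma$.

If $\theta$ is also an $L^q$-Lebesgue point of $\nabla^2f$, apply the same argument after subtracting the quadratic with Hessian $\nabla^2f(\theta)$. The averages then tend to zero, so the remainder is $o(\rho^2)$.

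For (ii), $f$ belongs to $W^{2,p}$ on almost every line in direction $i$. Taylor's formula with integral remainder proves (8), with $\Lambda_\sigma^i$ a multiple of the one-dimensional maximal function of $\partial_i^2f$ along that line. The maximal inequality and Fubini's theorem bound its norm. □

### 5.1 Safe step sizes

In case (i), suppose that $\alpha\Lambda_\sigma(\theta)\le1$ and that the updated parameter stays in $\Theta$. Then

$$J_\sigma\big(\theta+\alpha\nabla J_\sigma(\theta)\big)-J_\sigma(\theta)\ge\frac\alpha2\,|\nabla J_\sigma(\theta)|^2.$$

By Markov's inequality, the condition $\alpha\Lambda_\sigma(\theta)\le1$ fails only on a set of volume $C\alpha^p$, at every noise level including zero. Case (ii) gives the same guarantee for an update along any one coordinate, such as the one with the largest partial derivative.

Some parameters must be excluded. If the states are independent and uniform and $\mathcal R=\min(|a|,1)$, then $J_0$ has a kink at $\theta=0$ for every $n$.

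### 5.2 Transition densities that are Lipschitz in $L^2$

The need for three state variables is due to the Kantorovich metric. Under a stronger metric, two suffice (see "Proof of Proposition 1" in the Appendices).

**Proposition 1** *Suppose that $\omega(\eta)\le L\eta$. Then, even without the contraction condition, $\|J_\sigma\|_{H^r(\Theta)}\le C$ for every $r<1+n/2$. If $n=2$, this also holds for $r=2$, and Theorem 3 holds with $p=2$.*

This covers bounded densities whose logarithm is Lipschitz in the action. That is the first-order assumption of Montenegro et al. (2024), and their second-order assumption is not needed here.

## 6 Lower bounds

We now construct MDPs that attain the exponents. Fix $n\ge1$ and $0<\gamma<1$, and consider the scalar affine policies with mean $b+\kappa\cdot s$, so that $\theta=(b,\kappa)$. The construction exploits the fact that the Kantorovich metric allows a mass of order $1/N$ to move at speed $N$.

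### 6.1 The construction

For $j\ge5$ and a small $\epsilon>0$, let

$$\rho_j=2^{-j},\qquad N_j=\rho_j^{-n},\qquad h_j=\rho_j^{n+1},\qquad\nu_j=h_j^{-1}-\rho_j^{-1},\qquad\epsilon_j=\epsilon j^{-2}.$$

The $\nu_j$ are integers of order $1/h_j$, with $\nu_{j+1}\ge4\nu_j$. Also $N_jh_j=\rho_j$ and $N_j^{-n}=h_j^{p_n}$.

Let $\mu$ be uniform on $\mathcal S_0=[0,1/4]^n$, and let $\mathcal S_1=[1/2,1]^n$. Choose:

- a smooth density $q$, supported in the interior of $\mathcal S_1$, with $q\ge1$ on $[0.55,0.95]^n$;
- a nonzero smooth function $B$, supported in $[0.6,0.9]^n$, with $0\le B\le1$;
- a nonzero smooth function $\psi$, supported in $[-1,1]^n$, with $|\psi|\le1$ and $\int\psi=0$;
- a Lipschitz function $\zeta$ equal to $0$ on $\mathcal S_0$ and to $1$ on $\mathcal S_1$;
- signs $c_{j,z}=\pm1$ for $z\in\{0,\dots,N_j/4-1\}^n$.

Define

$$\mathcal P(s'|s,a)=q(s')+\sum_j\epsilon_j\cos\frac a{h_j}\sum_zc_{j,z}\,B(N_js-z)\,\psi\Big(\frac{s'-(N_js-z)}{\rho_j}\Big),$$

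$$\mathcal R(s,a)=\zeta(s)\sum_l\epsilon_l\rho_l\cos\frac a{\rho_l}.$$

The transform $\hat\psi(\kappa)=\int\psi(v)e^{-\mathrm i\kappa\cdot v}dv$ is analytic and not identically zero. So we can choose $\Theta$ inside the unit ball with $\hat\psi(\kappa)\ne0$ on its closure. Since $\hat\psi(0)=0$, the gain $\kappa$ stays away from zero on $\Theta$.

**Lemma 5** *For small $\epsilon$, Assumptions 1–3 hold.*

*Proof* For each $s$ and $j$, at most one $z$ contributes. The $j$-th perturbation of $q$ is bounded by $\epsilon_j$, has integral zero, and is supported where $q\ge1$. So $\mathcal P$ is a bounded transition density. It is uniformly continuous because the series converges uniformly. The reward is bounded and Lipschitz.

Let $f$ be 1-Lipschitz, extended to $\mathbb R^n$, and put

$$g_j(y)=\int f(s')\,\psi\Big(\frac{s'-y}{\rho_j}\Big)ds'=\rho_j^n\int f(y+\rho_jv)\,\psi(v)\,dv.$$

Since $\int\psi=0$, we have $|g_j|\le Ch_j$. Also, $g_j$ is $(C/N_j)$-Lipschitz. Consequently,

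$$\cos(a/h_j)\sum_zc_{j,z}\,(Bg_j)(N_js-z)$$

is $C$-Lipschitz in $(s,a)$, with $C$ independent of $j$, $f$ and $\epsilon$. Thus $L_{\mathcal P}\le C\epsilon$, and the contraction condition holds for small $\epsilon$. □

**Lemma 6** *On $\Theta$,*

$$J_\sigma(b,\kappa)=U_\sigma(b,\kappa)+\operatorname{Re}\sum_je^{-\sigma^2(h_j^{-2}+\rho_j^{-2})/2}A_j(\kappa)\,e^{\mathrm i\nu_jb},$$

*where each derivative of $U_\sigma$ is bounded uniformly in $\sigma$, and, for a constant $c_0>0$,*

$$A_j(\kappa)=c_0\,\epsilon_j^2\,h_j\,N_j^{-n}\,\hat\psi(\kappa)\sum_zc_{j,z}\,e^{\mathrm i\kappa\cdot z/\rho_j}.$$

*Proof* First let $\sigma=0$. The reward at time zero vanishes, all later states lie in $\mathcal S_1$, and $\mathcal P(\cdot|s,a)=q$ for $s\in\mathcal S_1$. The contribution of $q$ to the return is

$$\frac\gamma{1-\gamma}\operatorname{Re}\sum_l\epsilon_l\rho_l\,e^{\mathrm ib/\rho_l}\,\hat q(-\kappa/\rho_l).$$

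This is smooth on $\overline\Theta$ because $\hat q$ is a Schwartz function.

The rest of the return comes from the perturbation of the first transition. In the term indexed by $(j,z,l)$, substitute $s=(z+y)/N_j$ and $s'=y+\rho_jv$. The term becomes

$$4^n\gamma\,\epsilon_j\epsilon_l\,\rho_l\,\rho_j^nN_j^{-n}\,c_{j,z}\iint B(y)\psi(v)\cos X\cos Y\,dy\,dv,$$

where

$$X=\frac b{h_j}+\frac{\kappa\cdot(z+y)}{\rho_j},\qquad Y=\frac{b+\kappa\cdot y+\rho_j\,\kappa\cdot v}{\rho_l}.$$

Write $2\cos X\cos Y=\operatorname{Re}(e^{\mathrm i(X+Y)}+e^{\mathrm i(X-Y)})$. The integral in $y$ produces the factors $\hat B(-\kappa(\rho_j^{-1}\pm\rho_l^{-1}))$.

Unless $l=j$ and the sign is negative, the argument of $\hat B$ has length at least $c\,2^{\max(j,l)}$. The factor and its derivatives then decay faster than any power of $2^{\max(j,l)}$. The other factors and their derivatives grow at most like such a power, so these terms sum to a smooth function.

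In the remaining terms, $X-Y=\nu_jb+\kappa\cdot z/\rho_j-\kappa\cdot v$, which gives $A_j$. Finally, Gaussian noise multiplies the term $(j,z,l)$ by $e^{-\sigma^2(h_j^{-2}+\rho_l^{-2})/2}\le1$. □

### 6.2 Sharpness of the exponents

Balister et al. (2020) proved that for every degree $N\ge2$ there is a polynomial with coefficients $\pm1$ whose modulus is at least $c\sqrt N$ on the whole unit circle, where $c>0$ is absolute. Taking products over the $n$ coordinates gives signs, which we call *flat*, such that

$$|A_j(\kappa)|\ge c\,j^{-4}h_jN_j^{-n/2}=c\,j^{-4}h_j^{r_n}\quad\text{on }\Theta.\tag{9}$$

**Theorem 4** *With flat signs, the following hold.*

*(i) For every $n$ and every $r>r_n$, $J_0\notin H^r(\Theta)$.*

*(ii) If $n\le2$, then $\|\nabla^2J_\sigma\|_{L^1(\Theta)}\ge c\,\sigma^{r_n-2}/\log^4(1/\sigma)$ for all small $\sigma>0$.*

*(iii) If $n\le2$, then for almost every $\theta\in\Theta$ there are no $g\in\mathbb R^d$ and $\Lambda<\infty$ such that $J_0(\theta+u)\ge J_0(\theta)+g\cdot u-\Lambda|u|^2$ for all small $u$.*

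*With all signs equal to $+1$, the following holds.*

*(iv) If $n\ge3$ and $p>p_n$, then $\nabla^2J_0\notin L^p(\Theta)$.*

*Proof* Take a box $I\times K$ with closure in $\Theta$, and $\vartheta\in C_c^\infty(I)$ with $\int\vartheta=2$. Define, in the sense of distributions,

$$E_j(\kappa)=\int\partial_b^2J_\sigma(b,\kappa)\,\vartheta(b)\,e^{-\mathrm i\nu_jb}\,db.$$

Every frequency $\pm\nu_l$ other than $\nu_j$ is at distance at least $\max(\nu_j,\nu_l)/2$ from $\nu_j$. So Lemma 6 and the rapid decay of $\hat\vartheta$ give, for $\sigma\le h_j$ and every $k$,

$$|E_j(\kappa)|\ge e^{-1}\nu_j^2|A_j(\kappa)|-C_kh_j^k.\tag{10}$$

If $J_0\in H^r(\Theta)$, then $\|E_j\|_{L^2(K)}\le C\nu_j^{2-r}$ for $\sigma=0$. By (9) and (10), this forces $r\le r_n$, which proves (i).

For every $p\ge1$ we have $\|E_j\|_{L^p(K)}\le C\|\nabla^2J_\sigma\|_{L^p(\Theta)}$. Taking $p=1$ and choosing $j$ with $\sigma\le h_j<2^{n+1}\sigma$ proves (ii).

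With all signs positive, the sum in $A_j$ has modulus at least $cN_j^n$ whenever each coordinate of $\kappa/\rho_j$ is within $1/N_j$ of $2\pi\mathbb Z$. For large $j$, this happens on a subset of $K$ of measure at least $cN_j^{-n}=ch_j^{p_n}$. Hence, for $\sigma=0$,

$$\|E_j\|_{L^p(K)}\ge c\,j^{-4}h_j^{p_n/p-1}.$$

The right-hand side is unbounded when $p>p_n$, which proves (iv). Part (iii) is proved in the Appendices. □

## 7 Conclusions

In a contractive Lipschitz MDP with diffuse states, the return of a linear policy is smoother than the model, and the critical Sobolev order is $1+n^2/(2n+2)$. With at least three state variables, the quadratic bound behind safe policy gradient holds almost everywhere without exploration noise. With fewer it can fail almost everywhere, even when the transition density is continuous.

The estimates are averages over the parameters. An optimizer may concentrate near the exceptional set, so they do not by themselves give an iteration bound. We also give no procedure for estimating $\Lambda_\sigma$ from data. We leave open the endpoints $r=r_n$ and $p=p_n$, the need for continuity in Assumption 2, and the validity of (8) in all directions at once for general features.

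## Appendices

### Proof of inequality (5)

Let $l=\lfloor t\rfloor$. By Plancherel's theorem, $\|f\|_t$ is equivalent to

$$\|f\|_l+\sum_{|\alpha|=l}\Big(\int_{|u|\le1}\|\Delta_u\partial^\alpha f\|_0^2\,|u|^{-d-2(t-l)}\,du\Big)^{1/2}.$$

By Leibniz's rule,

$$\|Gf\|_l\le C_\eta\|f\|_l,\qquad\|\Delta_u\partial^\alpha(Gf)-G\,\Delta_u\partial^\alpha f\|_0\le C_\eta|u|\,\|f\|_l.$$

Since $t-l<1$ and $G$ satisfies (4), we obtain $\|Gf\|_t\le C\|f\|_t+C_\eta\|f\|_l$, with $C$ independent of $\eta$. Since $l<t$, the last term is at most $\|f\|_t+C_\eta'\|f\|_0$. □

### Proof of Corollary 1

(i) Stein's extension operator is bounded on Lipschitz functions and on each $H^r$. By (2) and Theorem 2, the extension $f$ of $J_\sigma$ satisfies $\|f^{[\lambda]}\|_{L^\infty}\le C\lambda^{-1}$ and $\|f^{[\lambda]}\|_{L^2}\le C\lambda^{-r}$. For $p\ge2$, the inequalities of Hölder and Bernstein give

$$\|\nabla^2f^{[\lambda]}\|_{L^p}\le C\lambda^{1-2(r-1)/p}.$$

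This is summable if we choose $r<r_n$ with $2(r-1)>p$. The case $p<2$ follows because $\Theta$ is bounded.

(ii) The derivatives of order $k$ of $P_\theta$ and $\mathcal R_\sigma(s,\theta\phi(s))$ in $\theta$ are $O(\sigma^{-k})$. By (4), so are those of $\delta^\theta_\sigma$ and $J_\sigma$. Take $\max(r,0)<r'<r_n$. Interpolating between $H^{r'}$ and $H^k$ gives

$$\|J_\sigma\|_{H^2(\Theta)}\le C\sigma^{-k(2-r')/(k-r')}.$$

For large $k$, this is at most $C\sigma^{r-2}$.

(iii) For $0<2t<d$, the non-Lebesgue points of a function in $H^t(\mathbb R^d)$ form a set of dimension at most $d-2t$ (Adams and Hedberg 1996, Chaps. 5–6). Apply this to $\nabla f$ and let $2t$ increase to $p_n$.

A Lipschitz function is differentiable at each Lebesgue point $\theta$ of its gradient. Indeed, the functions $u\mapsto(f(\theta+\rho u)-f(\theta))/\rho$ are uniformly Lipschitz and vanish at zero, and their gradients converge in $L^1_{\mathrm{loc}}$ to a constant as $\rho\to0$. They therefore converge locally uniformly to a linear function. □

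### Proof of Proposition 1

Regard $Z_\sigma$ as taking values in $\mathbb R\oplus L^2(\mathcal S)$. It is then Lipschitz in $a$, and (6) holds because $V_\sigma^\theta$ is bounded. Hence $Q^\theta_\sigma$ is Lipschitz in $a$, and (2) holds without contraction. The proof of Theorem 2 now works with any $\beta<1$, which gives the first claim.

Let $n=2$, $\sigma>0$, $|u|=1$ and $w=\chi\delta_\sigma$, with $\chi=1$ near $\Theta$. Write $DF(s,a)$ for the derivative of $F(s,\cdot)$ in the direction $u\phi(s)$. Differentiating the equation for $w$ gives

$$\partial_uw-\gamma T_{\mathcal P_\sigma}\partial_uw=(1-\gamma)(\partial_u\chi)\mu+\gamma T_{D\mathcal P_\sigma}w.$$

By Theorem 1 and Lemma 2(i), the right-hand side is bounded in $H^{1/2}$. Lemma 3 gives $\|\partial_uw\|_{1/2}\le C$, so $\|w\|_{3/2}\le C$. Differentiating (1) twice in the new parameter, at $\hat\theta=\theta$, gives

$$(1-\gamma)\,\partial_u^2J_\sigma(\theta)=\ell_\sigma^\theta\big(T_{DZ_\sigma}\partial_uw(\theta)+\partial_uT_{DZ_\sigma}w(\theta)\big).$$

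Both terms are bounded in $L^2$ by Lemma 2(i), with $t=0$ and $t=3/2$ respectively. This proves the $H^2$ bound, which extends to $\sigma=0$ by (2). Since $2>(n+1)/2$, the proof of Theorem 3 applies with $p=2$. □

### Proof of Theorem 4(iii)

We use the fourth-moment method for lacunary series (Zygmund 1959, Chap. V). Fix $\kappa$, and put $f(b)=\operatorname{Re}\sum_lA_l(\kappa)e^{\mathrm i\nu_lb}$ and $u_j=\pi/\nu_j$. Define

$$g_j(b)=f(b+u_j)+f(b-u_j)-2f(b)=-4\operatorname{Re}\sum_lA_l(\kappa)\sin^2(\nu_lu_j/2)\,e^{\mathrm i\nu_lb}.$$

Let $m_j$ be the root mean square of $g_j$ on $[0,2\pi]$, and let $G_j=g_j/m_j$. We have $m_j\ge|A_j(\kappa)|$. By (9) and $r_n<2$, it follows that $u_j^2/m_j\to0$. Each fixed Fourier coefficient of $G_j$ therefore tends to zero, and $G_j\to0$ weakly in $L^2$.

Since $\nu_{l+1}\ge4\nu_l$, a nonzero integer is a sum of two of the numbers $\pm\nu_l$ in at most one way, up to order. By Parseval's identity, $\int G_j^4\le C$. Each fixed nonconstant Fourier coefficient of $G_j^2$ also tends to zero, so $G_j^2\to1$ weakly in $L^2$.

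For $\Lambda\in\mathbb N$, let

$$W_\Lambda=\{b\in[0,2\pi]:g_j(b)\ge-\Lambda u_j^2\text{ for all }j\}.$$

On $W_\Lambda$ the negative part of $G_j$ tends to zero uniformly, and $\int_{W_\Lambda}G_j\to0$. Thus $\int_{W_\Lambda}|G_j|\to0$. By Hölder's inequality,

$$|W_\Lambda|=\lim_j\int_{W_\Lambda}G_j^2\le\limsup_j\Big(\int_{W_\Lambda}|G_j|\Big)^{2/3}\Big(\int_0^{2\pi}G_j^4\Big)^{1/3}=0.$$

Suppose that $J_0$ has a local quadratic lower bound at $(b,\kappa)$. Add the bounds for the increments $(\pm u_j,0)$ and use the smoothness of $U_0$. This shows that $b$ belongs, modulo $2\pi$, to some $W_\Lambda$. The conditions defining $W_\Lambda$ are closed in $(b,\kappa)$, so Fubini's theorem completes the proof. □

## References

Adams, D. R., & Hedberg, L. I. (1996). *Function spaces and potential theory*. Springer.

Balister, P., Bollobás, B., Morris, R., Sahasrabudhe, J., & Tiba, M. (2020). Flat Littlewood polynomials exist. *Annals of Mathematics*, *192*, 977–1004.

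Calderón, A. P., & Zygmund, A. (1961). Local properties of solutions of elliptic partial differential equations. *Studia Mathematica*, *20*, 171–225.

DeVore, R. A., & Sharpley, R. C. (1993). Besov spaces on domains in $\mathbb R^d$. *Transactions of the American Mathematical Society*, *335*, 843–864.

Golse, F., Lions, P.-L., Perthame, B., & Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis*, *76*, 110–125.

Harder, H., & Peitz, S. (2024). On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432.

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *International conference on machine learning*.

Loeper, G. (2006). Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *Journal de Mathématiques Pures et Appliquées*, *86*, 68–79.

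Montenegro, A., Mussi, M., Metelli, A. M., & Papini, M. (2024). Learning optimal deterministic policies with stochastic policy gradients. In *International conference on machine learning*.

Na, H., & Lee, D. (2026). Soft deterministic policy gradient with Gaussian smoothing. arXiv:2605.06228.

Natterer, F. (1986). *The mathematics of computerized tomography*. Wiley.

Papini, M., Pirotta, M., & Restelli, M. (2022). Smoothing policies and safe policy gradients. *Machine Learning*, *111*, 4081–4137.

Pirotta, M., Restelli, M., & Bascetta, L. (2015). Policy gradient in Lipschitz Markov Decision Processes. *Machine Learning*, *100*, 255–283.

Rachelson, E., & Lagoudakis, M. G. (2010). On the locality of action domination in sequential decision making. In *International symposium on artificial intelligence and mathematics*.

Shani, L., Efroni, Y., & Mannor, S. (2019). Exploration conscious reinforcement learning revisited. In *International conference on machine learning*.

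Silver, D., Lever, G., Heess, N., Degris, T., Wierstra, D., & Riedmiller, M. (2014). Deterministic policy gradient algorithms. In *International conference on machine learning*.

Stein, E. M. (1970). *Singular integrals and differentiability properties of functions*. Princeton University Press.

Wang, T., Herbert, S., & Gao, S. (2023). Fractal landscapes in policy optimization. In *Advances in neural information processing systems 36*.

Yuan, R., Gower, R. M., & Lazaric, A. (2022). A general sample complexity analysis of vanilla policy gradient. In *International conference on artificial intelligence and statistics*.

Zygmund, A. (1959). *Trigonometric series* (2nd ed.). Cambridge University Press.
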